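# The Strongest Necessary Conditions Determined by First Derivatives for Mixed Constrained Control Problems with Measurable Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which first derivatives of the data can occur along a weak local minimizer of an optimal control problem with equality and inequality mixed constraints. No rank condition or constraint qualification is imposed. The data are measurable in time, and the dynamics and running cost are Lipschitz and differentiable along the process. The mixed constraints have bounded, uniformly continuous gradients, and each endpoint lies in a closed convex set.

The answer consists of a pointwise Fritz John condition and a nondegenerate multiplier rule on certain subintervals, whose ends are selected by a Mangasarian–Fromovitz type condition. Every weak local minimizer satisfies these conditions. Conversely, a process that satisfies them becomes a strict weak local minimizer after a change of the data that preserves their values and first derivatives along it. Within this class of problems, the conditions therefore imply every necessary condition that can be checked from those values and derivatives.

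## I. INTRODUCTION

Constraints that tie the control to the state occur in mechanics, in economics and in systems of differential algebraic equations. We consider the problem

$$
(P)\quad\begin{cases}
\text{Minimize } l(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt\\
\text{subject to}\\
\dot x(t)=f(t,x(t),u(t))\quad\text{a.e.}\\
0=b(t,x(t),u(t))\quad\text{a.e.}\\
0\ge g(t,x(t),u(t))\quad\text{a.e.}\\
x(0)\in S_0,\quad x(1)\in S_1,
\end{cases}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^k$, and $b$ and $g$ have $m_b\ge0$ and $m_g\ge0$ components.

Multiplier rules for $(P)$ are usually proved under a regularity assumption. This may be full rank [2], a Mangasarian–Fromovitz condition [3], or a bounded slope or calmness condition [4], [5]. De Pinho [1] sought conditions for data measurable in $t$ whose hypotheses need checking only along the optimal process. She also pointed to the lack of results for nonregular constraints.

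For nonregular inequalities and full rank equalities there is the local principle of Dubovitskii and Milyutin [6], [7]. A version with finitely additive multipliers, under a closed range assumption, is given in [8]. These rules can degenerate: in some problems every admissible process satisfies them. Becerril and Cortez [9] give additional hypotheses that prevent this for a single inequality. Asymptotic conditions [10] need no qualification, but they involve the data away from the process.

This leaves open how much can be deduced from optimality when the data are known only to first order along the process. For finitely many smooth constraints in $\mathbb R^n$ the answer is the Fritz John rule, since any Fritz John point becomes a minimizer after quadratic terms are added to the data. For $(P)$ the Fritz John rule is not the answer. A degenerate multiplier concentrated at one instant says nothing about the rest of the process.

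We answer the question under hypotheses H1–H3 below. The necessary conditions are proved by classical means. The main work lies in the converse, which shows that they cannot be strengthened.

Section II contains the hypotheses. Section III defines multipliers, and Section IV introduces the notions that replace regularity. The main result and some examples are in Section V. Sections VI and VII contain the proof.

## II. PRELIMINARIES

We write $z=(x,u)$. A *process* consists of $x\in W^{1,1}$ and a measurable $u$ satisfying the constraints of $(P)$. We fix a process $\bar z$. A bar denotes evaluation at $(t,\bar z(t))$, and $\nabla$ is the derivative in $z$. Standard measurable selection theorems (see [11]) are used without further comment.

The following hypotheses refer to some $\varepsilon>0$.

**H1** The functions $f,L$ are measurable in $t$, and $\bar L\in L^1$. For almost every $t$, $(f,L)(t,\cdot)$ is differentiable at $\bar z(t)$ and Lipschitz on $\{|z-\bar z(t)|\le\varepsilon\}$ with constant $K_f(t)$, where $K_f\in L^1$.

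**H2** The functions $b,g$ are measurable in $t$ and continuously differentiable on $\{|z-\bar z(t)|\le\varepsilon\}$. Their gradients have there a modulus of continuity independent of $t$. The functions $\bar g,\nabla\bar b,\nabla\bar g$ are essentially bounded.

**H3** The sets $S_0,S_1$ are closed and convex, and $l$ is differentiable at $(\bar x(0),\bar x(1))$.

Hypothesis H2 is the smoothness assumption of [1]. In contrast to [1], we require differentiability of $f$ along the process and separated convex endpoint constraints. Set
$$A=\nabla_x\bar f,\quad B=\nabla_u\bar f,\quad c=(c_x,c_u)=\nabla\bar L,\quad (l_0,l_1)=\nabla l(\bar x(0),\bar x(1)).$$

*Definition 2.1:* The process $\bar z$ is a *weak local minimizer* if, for some $\varepsilon'>0$, it minimizes the cost over the processes with $|z(t)-\bar z(t)|\le\varepsilon'$ a.e.

*Definition 2.2:* A problem is *tangent* to $(P)$ if it satisfies H1–H3, has the same sets $S_0,S_1$, and its data $l,L,f,b,g$ have the same values and first derivatives along $\bar z$ as those of $(P)$.

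The letter $y$ always denotes a pair $(q,r)\in\mathbb R^{m_b}\times\mathbb R^{m_g}$ with $r\ge0$. We put $|r|=\sum_ir_i$, $|y|=|q|+|r|$ and
$$(\alpha(t,y),\beta(t,y))=\nabla\bar b(t)^Tq+\nabla\bar g(t)^Tr\in\mathbb R^n\times\mathbb R^k.$$
The pair $y$ is *complementary* at $t$ if $r\cdot\bar g(t)=0$. Finally,
$$\varrho(t)=\min_{|q|=1}|\nabla_u\bar b(t)^Tq|,$$
with $\varrho=1$ if $m_b=0$.

## III. MULTIPLIERS

Let $\Gamma(t)$ be the set of $\gamma\in\mathbb R^n$ with the following property. For every $\delta>0$ there is a set of positive measure of times $\tau\in[0,1]$, $|\tau-t|<\delta$, at which some $y$ with $|y|=1$ satisfies
$$|\alpha(\tau,y)-\gamma|+|\beta(\tau,y)|+|r\cdot\bar g(\tau)|<\delta .$$
The graph of $\Gamma$ is compact. Let $\mathcal K(t)$ be the convex cone generated by $\Gamma(t)$, with $\mathcal K(t)=\{0\}$ if $\Gamma(t)$ is empty. These are the jump directions of Dubovitskii and Milyutin (see [7]), adapted to measurable data.

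*Definition 3.1:* A *multiplier* on $[t_0,t_1]$ consists of

- a number $\lambda\ge0$ and an integrable function $y$, complementary a.e.;
- a finite measure $\mu\ge0$ on $[t_0,t_1]$ and a $\mu$-integrable function $\gamma$ with $\gamma(t)\in\mathcal K(t)$ $\mu$-a.e.;
- a function of bounded variation $p(t)=p(t_0-)+dp([t_0,t])$,

such that
$$dp=(\lambda c_x-A^Tp+\alpha(t,y))\,dt+\gamma\,d\mu,\tag{1}$$
$$0=\lambda c_u-B^Tp+\beta(t,y)\quad\text{a.e.},\tag{2}$$
$$p(0-)\in\lambda l_0+N_{S_0}(\bar x(0))\ \text{ if }t_0=0,\qquad -p(1)\in\lambda l_1+N_{S_1}(\bar x(1))\ \text{ if }t_1=1.\tag{3}$$

Here $N_S$ is the normal cone of convex analysis. With $H=p\cdot f-\lambda L-q\cdot b-r\cdot g$, equations (1) and (2) read $dp=-\nabla_xH\,dt+\gamma\,d\mu$ and $\nabla_uH=0$.

In [7] the mass of $\mu$ counts towards nontriviality. If $x(0)$ is fixed and $\Gamma(0)\ne\emptyset$, an atom at $0$ then gives a nontrivial multiplier with $\lambda=0$ and $p=0$ on $[0,1]$, whatever the cost. We call a multiplier *nondegenerate* if
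$$\lambda+\int_{t_0}^{t_1}|p(t)|\,dt>0 .$$

## IV. MIXED CONSTRAINTS

A vector $\xi$ is *inward* at $t$ if $\gamma\cdot\xi<0$ for all $\gamma\in\Gamma(t)$. It is then inward at all nearby times. Let $Z$ be the set of times at which there is no inward vector. At $t=i\in\{0,1\}$, only vectors in $S_i-\bar x(i)$ are admitted in this definition. The set $Z$ is closed, and we put $O=[0,1]\setminus Z$.

*Lemma 4.1:* Let $\xi$ be continuous on a compact interval $J$, with $\xi(t)$ inward at each $t\in J$. There are $\kappa,C>0$ such that, for almost every $t\in J$ and all $y$,
$$\kappa|y|\le-\xi(t)\cdot\alpha(t,y)+C|\beta(t,y)|-C\,r\cdot\bar g(t).\tag{4}$$
Moreover, $\varrho$ is essentially bounded away from zero on $J$, and there is $w\in L^\infty$ with
$$\nabla\bar b\,(\xi,w)=0,\qquad C\bar g_i+\nabla\bar g_i\,(\xi,w)\le-\kappa\quad\text{for all }i,\ \text{a.e. on }J.\tag{5}$$

*Proof.* Fix $t$ and choose $\kappa$ with $\gamma\cdot\xi(t)<-2\kappa$ on $\Gamma(t)$. The vectors $\alpha(\tau,y)$ with $|y|=1$ lie in a fixed closed ball. The part of this ball where $\gamma\cdot\xi(t)\ge-2\kappa$ is compact and misses $\Gamma(t)$. A finite covering gives $\delta>0$ such that, for almost every $\tau$ near $t$ and $|y|=1$,
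$$|\beta|-r\cdot\bar g<\delta\quad\Longrightarrow\quad\alpha\cdot\xi(\tau)\le-\kappa .$$
For the other unit $y$, (4) holds when $C$ is large. Compactness of $J$ gives (4).

Adding (4) for $(q,0)$ and $(-q,0)$ bounds $\varrho$ from below. If (5) had no solution with $|w|\le C$ at some $t$, separation of a compact convex set from $\{0\}\times\mathbb R^{m_g}_-$ would give a $y$ violating (4). ∎

The hypothesis of [1] asks for a control direction that is tangent to the equalities and decreases the active inequalities. We do not assume that such a direction exists. We use it to select times.

*Definition 4.2:* A time $t\in(0,1)$ is an *entry time* if there is $h\in\mathbb R^k$ such that
$$\nabla_u\bar b(t)h=0,\qquad\nabla_u\bar g_i(t)h<0\ \text{ whenever }\bar g_i(t)=0,$$
and $B(t)h$ is inward at $t$. It is an *exit time* if the same holds with $-B(t)h$ inward. The time $0$ is an entry time if $0\in O$, and $1$ is an exit time if $1\in O$.

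The condition on $B(t)h$ is modelled on the inward pointing hypotheses used against degeneracy for pure state constraints [12], [13].

## V. MAIN RESULTS

Consider the following conditions on $\bar z$.

**(i)** For almost every $t$ there is $(\lambda,p,y)\ne0$, with $\lambda\ge0$ and $y$ complementary at $t$, which satisfies (2) at $t$.

**(ii)** There is a null set $\mathcal N\subset(0,1)$ such that every interval $[t_0,t_1]\subset O$, where $t_0<t_1$, $t_0\notin\mathcal N$ is an entry time and $t_1\notin\mathcal N$ is an exit time, carries a nondegenerate multiplier.

**Theorem 5.1:** Assume H1–H3.

(a) If $\bar z$ is a weak local minimizer for $(P)$, then (i) and (ii) hold.

(b) If (i) and (ii) hold, there is a problem tangent to $(P)$, with data continuously differentiable in the state and control, for which $\bar z$ is the unique minimizer among all processes with $u-\bar u\in L^\infty$.

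Conditions (i) and (ii) are the same for all tangent problems. Hence they hold *if and only if* $\bar z$ is a weak local minimizer for some problem tangent to $(P)$.

**Corollary 5.2:** Suppose that a condition holds at all weak local minimizers of problems satisfying H1–H3, and depends only on $S_0,S_1$ and the values and first derivatives of the data along the process. Then it is implied by (i) and (ii).

If $\Gamma(t)$ is always empty, then $Z=\emptyset$, and (ii) on $[0,1]$ is the classical weak maximum principle. In this case (4) with $\xi=0$ and Gronwall's inequality give $\lambda+|p(t)|>0$ everywhere, so this one multiplier yields all of (i) and (ii).

*Example 5.3:* Minimize $-x(1)$ subject to $\dot x=u$, $x\le1-t$ and $x(0)=0$. The zero process is optimal. Here $\Gamma(1)=\{1\}$ and $\Gamma(t)=\emptyset$ otherwise. A multiplier is $\lambda=1$, $p=0$ on $[0,1)$, $p(1)=1$. There is no nontrivial multiplier with $\mu=0$. The constraint is inactive almost everywhere, so hypothesis HMF of [1] holds vacuously. Theorem 5.1 of [1], which asserts an absolutely continuous costate, therefore needs a hypothesis on the nearly active constraints as well.

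*Example 5.4:* Let $\varphi\in L^1$, and consider the zero process in the problem
$$\text{Minimize}\int_0^1\varphi u_1\,dt,\qquad\dot x=u_1,\quad x+a(t)u_2\le0,\quad x(0)=x(1)=0.$$
Suppose that $a$ is bounded and positive, with essential infimum zero on every interval. Then $\Gamma\equiv\{1\}$, so a degenerate multiplier exists on every subinterval with fixed ends. However, every $t\in(0,1)$ is both an entry and an exit time. Equations (1) and (2) give $r=0$, $p=\lambda\varphi$ and $dp\ge0$. Thus (i) and (ii) hold exactly when $\varphi$ agrees a.e. with a nondecreasing function on $(0,1)$.

If instead $a\equiv0$, there are no entry times, and (i) and (ii) hold for every $\varphi$. Part (b) can be seen directly here. Replace the constraint by $x+\omega(|u|)\le0$, where $\omega(s)=s/\log(1/s)$ near $0$. Small processes satisfy $|\dot x|\le|x|\log(1/|x|)$, and so vanish by Osgood's uniqueness criterion.

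*Example 5.5:* With the positive function $a$ of Example 5.4, minimize $\int_0^1u_3\,dt$ subject to $\dot x=u_1$ and $\pm x+a(t)u_2\le0$. For the zero process $Z=[0,1]$, so (ii) is vacuous, while (i) fails. Condition (i) thus cannot be omitted.

The problem constructed in (b) is in general only measurable in $t$ and $C^1$ in $z$. Corollary 5.2 does not cover results that use more information, such as continuity in $t$, convexity, second derivatives, or the independence of a constraint from $u$.

## VI. PROOF OF NECESSITY

We make two normalizations, which remain in force in Section VII. By translation we assume that $\bar z=0$ and that $f,L,l$ vanish there. We also take the normalized integral of $1+K_f$ as the new time. This change and its inverse are absolutely continuous, and they preserve all the notions above. We may thus assume that a constant $K\ge1$ bounds $K_f$ and that $|(\alpha,\beta)|\le K|y|$.

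**Step 1:** *Condition (i).* For almost every $t$, the point $u=0$ minimizes $L(t,0,u)$ over a fixed small ball, subject to
$$f(t,0,u)=0,\qquad b(t,0,u)=0,\qquad g(t,0,u)\le0 .$$
Otherwise a measurable selection would give a better process with the same state. The Fritz John rule holds for data that are continuous near the minimizer and differentiable at it [14]. This gives (i).

**Step 2:** *Removal of the equalities.* Let $\mathcal N$ consist of the interior times at which $B$, $\nabla\bar b$, $\nabla\bar g$ or the indicator of some set $\{\bar g_i=0\}$ is not approximately continuous. Take $[t_0,t_1]$ as in (ii).

By Lemma 4.1, the Moore–Penrose inverse $M(t)$ of $\nabla_u\bar b(t)$ is a bounded right inverse near this interval. By H2, for small $z$ the map $d\mapsto d-b(t,x,u+Md)$ is a contraction of a small ball, uniformly in $t$. Its fixed point $d(t,z)$ is measurable in $t$ and uniformly Lipschitz in $z$, and $d=-\nabla\bar b\,z+o(|z|)$ uniformly. This is the uniform implicit function argument used in [1].

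Substitute $u+Md(t,z)$ for $u$ in $f,L,g$. The equalities then hold automatically, and the derivatives are unchanged on $\ker\nabla\bar b$. In particular (5) and the inequalities of Definition 4.2 persist, with the original $\Gamma$. A multiplier for the new data gives one for the old data if we set
$$q=-M^T(\lambda c_u-B^Tp+\nabla_u\bar g^Tr).$$
We may therefore assume that there are no equalities.

**Step 3:** *Entry and exit arcs.* Suppose $t_0>0$. Let $h$ be as in Definition 4.2, and put $\xi_0=B(t_0)h$. Take $w$ from (5) for the constant vector $\xi_0$ on a fixed neighbourhood of $t_0$.

Let $\eta>0$ be small. By approximate continuity and Egorov's theorem, there is a set $E\subset(t_0-\eta,t_0)$ of positive measure on which

- $|Bh-\xi_0|\le\eta$, and $f$ is differentiable at $0$ uniformly in $t$;
- $\nabla_u\bar g_ih\le-\kappa_0$ for the active $i$, with $\kappa_0>0$ independent of $\eta$;
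- the inactive $\bar g_i$ are bounded away from zero.

Put $m(t)=\operatorname{meas}(E\cap[0,t])$ and, for $s\ge0$, $s'=s/m(t_0)$. Start from $x(t_0-\eta)=0$, and use the control $s'h$ on $E$ and $s'm(t)w(t)$ elsewhere. Since $m$ is nondecreasing, Gronwall's inequality gives, for small $s$,
$$|x(t)-s'm(t)\xi_0|\le C'\eta\,s'm(t),$$
with $C'$ independent of $\eta$. Off $E$, (5) gives
$$g_i\le(1-Cs'm)\bar g_i+s'm\,(-\kappa+O(\eta)+o(1))\le0,$$
where $o(1)$ refers to $s\to0$. On $E$ the active constraints satisfy $g_i\le s'(-\kappa_0+O(\eta)+o(1))\le0$, and the others remain negative.

This arc is therefore feasible. Its cost is at most $C_*s$, with $C_*$ independent of $\eta$. Its final state $X_0(s\xi_0)$ is continuous in $s$ and lies within $C'\eta s$ of $s\xi_0$.

Put $D_0=\{s\xi_0:s\ge0\}$ and choose $d_0$ with $d_0\cdot\xi_0=C_*$. If $\xi_0=0$, use the zero arc and $d_0=0$. If $t_0=0$, put $D_0=S_0$, $d_0=l_0$, and let $X_0$ be the identity. Reversing time, define $D_1,d_1,X_1$ at $t_1$. In every case $D_i$ contains a vector inward at $t_i$.

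**Step 4:** *Separation.* Consider triples $(u,e_0,e_1)\in L^\infty\times D_0\times D_1$. Let $\dot x=Ax+Bu$, $x(t_0)=e_0$, and put
$$I=d_0\cdot e_0+d_1\cdot e_1+\int_{t_0}^{t_1}c\cdot z\,dt,\qquad G=\bar g+\nabla\bar g\,z,\qquad R=x(t_1)-e_1 .$$
Let $Q\subset\mathbb R\times L^\infty\times\mathbb R^n$ be the convex set of all $(I',G',R)$ with $I'\ge I$ and $G'\ge G$ for some triple. It contains $0$.

Suppose that $0$ is interior to $Q$. Then there are $\kappa_1>0$ and $n+1$ triples with $I\le-\kappa_1$ and $G_i\le-\kappa_1$, whose values of $R$ span a simplex with $0$ in its interior. For a triple in their convex hull, apply the control $su$ to the nonlinear system, starting from $X_0(se_0)$. The resulting state is $s(x+O(\eta)+o(1))$, uniformly in $t$ and in the triple.

Fix $\eta$ small and let $s\to0$. By Brouwer's theorem, some triple leads exactly to $X_1(se_1)$. Along this trajectory
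$$g_i\le(1-s)\bar g_i+s(-\kappa_1+O(\eta)+o(1))\le0 .$$
Attach the arcs of Step 3 and extend by zero. We obtain arbitrarily small processes of negative cost, a contradiction.

If the values of $R$ form a set with nonempty interior, then $Q$ has nonempty interior, and hence a supporting functional at $0$. Otherwise they lie in a hyperplane through $0$. In both cases there is $(\lambda,\Phi,\zeta)\ne0$, with $\lambda\ge0$ and $0\le\Phi\in(L^\infty)^*$, such that
$$\lambda I+\Phi(G)+\zeta\cdot R\ge0\quad\text{for all triples.}\tag{6}$$

**Step 5:** *The multiplier.* By the Yosida–Hewitt theorem [15], $\Phi=r+\Phi_s$, where $0\le r\in L^1$ and $\Phi_s\ge0$ is concentrated on sets of arbitrarily small measure. The zero triple gives $r\cdot\bar g=0$ a.e. and $\Phi_s(\bar g)=0$.

Represent the functional $x\mapsto\Phi_s(\nabla_x\bar g\,x)$ on continuous functions by a measure $\gamma\,d\mu$ with $|\gamma|=1$. Define $p$ by (1) and $p(t_1)=-\zeta$. Integration by parts turns (6) into
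$$\int(\lambda c_u-B^Tp+\beta)\cdot u\,dt+\Phi_s(\nabla_u\bar g\,u)+(\lambda d_0-p(t_0-))\cdot e_0+(\lambda d_1+p(t_1))\cdot e_1\ge0 .$$
Since $u$ is arbitrary, its integral and singular terms vanish separately. This gives (2) and $\Phi_s(\nabla_u\bar g\,u)=0$. Each of the last two terms is nonnegative on $D_i$, which gives (3).

By (5), $\int\xi\cdot\gamma\,d\mu\le0$ for every continuous inward field $\xi$. A partition of unity provides such a field $\xi^*$ with $\xi^*(t_i)\in D_i$. Test with $\phi e+\epsilon\xi^*$ and let $\epsilon\to0$, where $e$ is a rational vector and the continuous function $\phi\ge0$ is supported where $e$ is inward. It follows that, $\mu$-a.e., $\gamma(t)\cdot e\le0$ for all $e$ inward at $t$. The polar of this nonempty open cone is $\mathcal K(t)$. We have thus obtained a multiplier.

Suppose it is degenerate. Then $\lambda=0$, $p=0$ on $[t_0,t_1)$ and $\beta=0$. With $w$ from (5) for $\xi^*$,
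$$-\kappa\|\Phi\|\ge\Phi\big(\nabla\bar g\,(\xi^*,w)\big)=\int\xi^*\cdot dp=p(t_1)\cdot\xi^*(t_1)-p(t_0-)\cdot\xi^*(t_0)\ge0 .$$
Hence $\Phi=0$, $dp=0$ and $\zeta=0$, a contradiction. This proves (a). ∎

## VII. PROOF OF THE CONVERSE

Assume (i) and (ii). An inequality can be tightened in a way that suits every multiplier. The dynamics, however, must be bent in a direction that depends on $p$, and the multipliers in (ii) are unrelated to each other. Steps 1–3 replace them by approximate multipliers with $\lambda=1$ that share one direction. Steps 4–7 construct the tangent problem.

**Step 1:** *Approximate multipliers.* An *approximate multiplier* on a compact interval $J\subset O$ is defined as in Definition 3.1 with $\lambda=1$, except that integrable residuals $e_x\,dt$ and $e_u$ are added to the right sides of (1) and (2). For a tolerance $\delta>0$ its *defect* is $\int_J\mathsf k\,dt$, where $e=(e_x,e_u)$ and
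$$\mathsf k=\frac{(|e|-\delta|r|)^+}{1+|p|}.$$

By Lemma 4.1, each point of $O$ has a neighbourhood $V$ and a suitably scaled inward vector $\xi$ such that, on $V$,
$$|\alpha|+|y|\le-\xi\cdot\alpha+C|\beta|\ \text{ for complementary }y,\qquad|\gamma|\le-\xi\cdot\gamma\ \text{ for }\gamma\in\mathcal K(t).$$
Put $C_V=C+1+|\xi|$. If $C_V\delta\le1$, the equations give
$$|dp|\le-\xi\cdot dp+C_V(K+\mathsf k)(\lambda+|p|)\,dt\quad\text{on }V.$$
This also holds for exact multipliers with $\lambda=0$, taking $\mathsf k=0$. Let $t<t'$ lie in $V$, with $C_V\int_t^{t'}(K+\mathsf k)\le1/2$. Bounding $|p|$ by an end value plus the variation, we get
$$|dp|((t,t'])\le2\xi\cdot(p(t)-p(t'))+\lambda+\min\{|p(t)|,|p(t')|\}.\tag{7}$$

**Step 2:** *The defect can be made arbitrarily small.* Fix $\delta$, and let $\Delta(J)$ be the infimum of the defects on $J$. We prove that $\Delta(J)=0$ for every compact interval $J\subset O$. The use of abnormal multipliers below is akin to facial reduction [16].

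The function $\Delta$ is finite, increases with $J$, and vanishes on one-point intervals. Extending $p$ by constants and $y$ by zero gives
$$\Delta(J')\le\Delta(J)+K\operatorname{meas}(J'\setminus J)\tag{8}$$
when $J\subset J'$ and $J'\setminus J$ contains neither $0$ nor $1$. Hence $\Delta$ is upper semicontinuous in the endpoints.

*Times that are not entry times.* Let $t\in O\cap(0,1)$ be such a time. By separation there are $\gamma\in\mathcal K(t)$ and a complementary $y$ with
$$B^T\gamma+\beta(t,y)=0,\qquad(\gamma,r)\ne0 .$$
Let $E_0$ be the set of these times for which $\gamma=0$ is possible, and let $E_1$ be the set of the others. Select $(\gamma^*(t),y^*(t))$ measurably, with $\gamma^*=0$ and $|r^*|=1$ on $E_0$, and $|\gamma^*|=1$ on $E_1$. We claim that for almost every $t_0\in E_0\cup E_1$, and every $[t_0,t_1]\subset O$ with $t_1>t_0$,
$$\Delta([t_0,t_1])\le\Delta([t_0+h,t_1])+o(h)\quad\text{along a sequence }h\downarrow0.\tag{9}$$
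To prove this, we extend an approximate multiplier backwards from $t_0+h$, solving (1) exactly.

Suppose $t_0$ is a density point of $E_0$. Use $y=\delta^{-1}|c_u-B^Tp|\,y^*$ on $E_0$ and $y=0$ elsewhere. Since $\varrho$ is locally bounded below, $y^*$ is locally bounded on $E_0$, so (1) is a Lipschitz equation. We have $\mathsf k=0$ on $E_0$ and $\mathsf k\le K$ elsewhere. This gives (9).

For almost every $t_0\in E_1$ there is a set $E\subset E_1$, of density one at $t_0$, along which $(\gamma^*,y^*)$ tends to its value at $t_0$. Take $t_0+h\in E$. Add the atom $M\gamma^*(t_0+h)$ to $dp$ at that time, leaving $p$ unchanged on $[t_0+h,t_1]$. To the left use $y=My^*1_E$. As $M\to\infty$, $p/M$ converges uniformly on $[t_0,t_0+h)$ to a function $P$, and $P=-\gamma^*(t_0)+o(1)$ as $h\to0$. In the limit $M\to\infty$ the added defect is at most
$$\int_{t_0}^{t_0+h}\frac{|B^T(P+\gamma^*1_E)|}{|P|}\,dt=o(h).$$
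This proves (9). The symmetric statement holds at times that are not exit times. We add the exceptional null sets to $\mathcal N$.

*Abnormal multipliers.* Fix a compact interval $J^*\subset O$. By (7) there is $h^*>0$ such that an exact costate with $\lambda=0$, vanishing at two times of $J^*$ at most $h^*$ apart, vanishes between them.

Let $p^0$ be the costate of a nondegenerate multiplier with $\lambda=0$ on $J\subset J^*$. The closure of its zero set is then a finite, possibly empty, union of proper closed subintervals $J_i$ of $J$, at mutual distances at least $h^*$. We claim that
$$\Delta(J)\le\sum_i\Delta(J_i).\tag{10}$$
Take approximate multipliers on the $J_i$. Join them across the gaps by affine costates with $y=0$, respecting (3). Then add $M$ times the exact multiplier. The residual is unchanged. On the $J_i$ the defect does not increase, because $p^0=0$ a.e. there and $|r|$ does not decrease. On the gaps
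$$\mathsf k\le\frac{|e|}{1+|p+Mp^0|}\longrightarrow0\qquad(M\to\infty).$$
Dominated convergence gives (10).

*Conclusion of the step.* Suppose that $\Delta>0$ on some subintervals of $J^*$, and let $\ell$ be the infimum of their lengths. Choose one of them, $J'$, of length less than $\ell+h^*$. Choose $\epsilon>0$ and an open set $U\supset\mathcal N$ such that $\phi=\epsilon+K1_U$ has $\int_{J'}\phi<\Delta(J')$.

Let $J=[t_0,t_1]$ maximize $\Delta(J)-\int_J\phi$ over the compact subintervals of $J'$. Then $\Delta(J)>0$, so $t_0<t_1$, and
$$\Delta(J)-\Delta([t_0+h,t_1])\ge\int_{t_0}^{t_0+h}\phi\,dt .$$
If $t_0>0$, then (8) shows that $t_0\notin U$, and (9) shows that $t_0$ is an entry time. If $t_0=0$, it is an entry time by definition. Likewise $t_1$ is an exit time outside $\mathcal N$.

By (ii), $J$ carries a nondegenerate multiplier. It has $\lambda=0$, since $\Delta(J)>0$. If (10) has exactly one term, it contradicts maximality. If it has several, each $J_i$ is shorter than $\ell$, so $\Delta(J)=0$. The same follows if it has none. Thus $\Delta\equiv0$.

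**Step 3:** *A common direction.* We show that there are measurable functions $\sigma:O\to\mathbb R^n$ and $a:O\to(0,1]$, with $|\sigma|\le1$ and $a$ locally bounded away from zero, which have the following property. For each compact interval $J\subset O$ and each $\delta>0$ there are an approximate multiplier on $J$ and a measurable set $D\subset J$ such that, with tolerance $\delta$,
$$\int_D(1+\mathsf k)\,dt\le\delta,\qquad\text{and on }J\setminus D:\quad\mathsf k\le\delta,\quad1+\sigma\cdot p\ge a\,(1+|p|).\tag{11}$$

Fix a component of $O$. By Step 2 there are approximate multipliers, with costates $p_j$, on compact intervals exhausting it, whose tolerances and defects tend to zero. Partition the component into a locally finite family of relatively compact intervals $V$, on each of which (7) holds for large $j$.

On one such $V$ choose $\tau_j$ with
$$m_j:=1+|p_j(\tau_j)|\le2\inf_V(1+|p_j|).$$
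Let $v_j(t)$ be the variation of $p_j$ between $\tau_j$ and $t$, with the sign of $t-\tau_j$. By Helly's theorem we may assume that the monotone functions $v_j/m_j$ converge pointwise in $[-\infty,\infty]$.

Where the limit is $\pm\infty$, (7) and $|p_j|\le m_j+|v_j|$ give $\mp\xi\cdot p_j(t)\ge|p_j(t)|/3$ for large $j$. There we put $\sigma=\mp\xi/|\xi|$.

On the interval where the limit is finite, Helly's theorem lets us assume that $p_j/m_j\to P$ pointwise. Put $\sigma=P/|P|$ where $P\ne0$. Where $P=0$, the choice of $m_j$ forces $p_j(t)\to0$, and we put $\sigma=0$.

With $a=1/(3+3|\xi|)$ on $V$, the last inequality of (11) holds at each $t\in V$ for all large $j$. Take a diagonal subsequence over the intervals $V$. The subset of $J$ on which one of the pointwise inequalities in (11) fails then has measure tending to zero. This proves (11).

**Step 4:** *Sets and scales.* Choose a measurable unit vector $q_0(t)$ attaining $\varrho(t)$, and put
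$$\mathsf d(t)=(t,\bar g(t),\nabla\bar b(t),\nabla\bar g(t),q_0(t)).$$
Call $t$ *typical* if $\mathsf d(t)$ belongs to the essential range of $\mathsf d$. Almost every $t$ is typical. On $O$ put $\vartheta=2K(1+K/\varrho)$.

Any sequence of sets of positive measure has pairwise disjoint subsets of positive measure, as small as desired. To see this, choose subsets whose measures decrease by a factor of at least three, and remove the later ones from each. Apply this to three copies of each non-null preimage under $\mathsf d$ of a rational ball. We obtain disjoint sets $T_+,T_-$, with union $T$, such that

- for typical $t$, the point $\mathsf d(t)$ is a limit of values of $\mathsf d$ along each of $T_+$, $T_-$ and $[0,1]\setminus T$, avoiding any given null set;
- $\int_{T\cap O}\lceil1/\varrho\rceil\,\vartheta/a\,dt<\infty$.

If $m_b=0$, omit $q_0$ and take $T=\emptyset$. On $O$ define $\Lambda=\vartheta$ off $T$ and $\Lambda=\vartheta/a$ on $T$.

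Next choose nondegenerate compact intervals $J_j\subset O$, $j\ge1$, so that those lying in any one component increase and exhaust it. (If $O$ is empty, none are needed.) We treat each end of the component containing $J_j$ as follows.

1. If the end belongs to $O$, and so is $0$ or $1$, then $J_j$ contains it.
2. If it belongs to $Z$ and $\varrho$ is essentially bounded away from zero near it within the component, then $\Lambda$ is integrable there. We include the gap between this end and $J_j$ in a set $Y_j$. We take $J_j$ so large that $j\int_{Y_j}\Lambda\le2^{-j}$.
3. Otherwise, the corresponding endpoint of $J_j$ is a typical time with $\varrho<1/j$.

Step 7 will use constants $C_j\ge1$ that depend only on $j$, $J_j$, $K$ and lower bounds for $a$ and $\varrho$ near $J_j$. Choose successively an approximate multiplier on $J_j$ and a set $D_j$ as in (11), with $\delta_j\le\inf_{J_j}a/(8j)$ and $j\int_{D_j}\Lambda\le2^{-j}$.

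Define the *level* $\nu(t)$ as the largest of the following numbers: zero; all $j$ with $t\in D_j\cup Y_j$; and $\lceil1/\varrho(t)\rceil$ if $t\in T$ and $\varrho(t)>0$. Then $\nu$ is finite a.e., and if the $\delta_j$ decrease fast enough,
$$\int_O\nu\Lambda\,dt<\infty,\qquad\int_{D_j}(1+\mathsf k_j)\,\nu\,dt\le\frac1{2C_j^3}.\tag{12}$$
For the second inequality, note that $Y_i$ misses $J_j$ when $i\ge j$. So $\nu\le n_j+\sum_{i>j}i1_{D_i}$ a.e. on $J_j$, with a constant $n_j$ known in advance. It suffices to take $n_j\delta_j\le1/(4C_j^3)$ and, at each later stage $i$, to require $i\int_{D_i\cap D_j}(1+\mathsf k_j)\le2^{-i}/(4C_j^3)$.

All these objects are now fixed. They determine constants $M_j$, which also appear in Step 7. Choose a strictly decreasing sequence $s_j\to0$ with $M_js_j\to0$. Define $\omega$ by $\omega(0)=\omega'(0)=0$ and $\omega'(s_j/2)=2/j$, with $\omega'$ affine between these points and constant beyond $s_1/2$. Then $\omega$ is convex, $C^1$ and positive on $(0,\infty)$, and
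$$\omega(\rho)\le2\rho,\qquad\omega(\rho)\ge\rho/j\ \text{ for }\rho\ge s_j,\qquad\omega(\rho)\ge(\rho-s_j)/j\ \text{ for all }\rho\ge0.\tag{13}$$

**Step 5:** *The tangent problem.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. When $\nu(t)\ge1$, write $s=s_{\nu(t)}$ and $\chi_s=\chi(|z|/s)$. Define
$$\tilde l=l_0\cdot x(0)+l_1\cdot x(1),\qquad\tilde g_i=\bar g_i+\nabla\bar g_iz+\omega(|z|),\qquad\tilde b=\nabla\bar b\,z+\varsigma\,\omega(|z|)\,q_0 .$$
If $\varrho(t)>0$, we take $\varsigma=0$ off $T$ and $\varsigma=\pm(1-\chi(|z|/(2s)))$ on $T_\pm$. If $\varrho(t)=0$, we take $\varsigma=-1$ on $T_-$ and $\varsigma=1$ elsewhere.

The dynamics will make controls that are large on the scale $s$ ineffective. Let $\Pi(t)$ be the orthogonal projection onto $\ker\nabla_u\bar b(t)$. Fix a smooth nondecreasing $\psi$ with $\psi(\rho)\le\rho$, $\psi(\rho)=\rho$ on $[0,1]$ and $\psi=2$ on $[3,\infty)$. For $t\in O$ put $\Sigma(z)=z$ if $\nu=0$. If $\nu\ge1$, put
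$$\Sigma(z)=(x,\ u-\Pi u+\theta\,\Pi u),\qquad\theta=\frac{\psi(|\Pi u|/R)}{|\Pi u|/R},\qquad R=(s^2+\nu^2\vartheta^2|x|^2)^{1/2},$$
with $\theta=1$ when $\Pi u=0$.

On $Z$, select $(\lambda,p,y)$ measurably from (i), and put $\sigma=p/|p|$, or $\sigma=0$ if $p=0$. Now define $\tilde f$ and $\tilde L$ as follows.

- On $O\setminus T$:
$$\tilde f=(A,B)\Sigma-\sigma\,\omega(|\Sigma|),\qquad\tilde L=c\cdot\Sigma+\omega(|\Sigma|).$$
- On $O\cap T$:
$$\tilde f=Ax+\chi_sBu-\sigma\Omega,\qquad\tilde L=c_x\cdot x+\chi_s\,c_u\cdot u+\Omega,$$
where $\Omega=\chi_s\,\omega(|z|)+10(1-\chi_s)K\nu\Lambda\,(s^2+|x|^2)^{1/2}$.
- On $Z$: $\tilde f=(A,B)z-\sigma\,\omega(|z|)$. We take $\tilde L=\chi_s\,c\cdot z$ if $t\in T$ and $\varrho>0$, and $\tilde L=c\cdot z$ otherwise.

These data are measurable in $t$ and $C^1$ in $z$, and have the required values and derivatives at $z=0$. The gradients of $\tilde f,\tilde L$ are bounded by a constant multiple of $1+\nu\Lambda1_O$, so (12) gives H1.

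The gradients of $\varsigma\,\omega(|z|)$ are bounded by a constant multiple of $\omega'(|z|)$. They are also equicontinuous on each annulus $\rho_0\le|z|\le\rho_1$. Indeed, there they do not depend on $s$ when $s\le\rho_0/2$, and they depend continuously on $s\in[\rho_0/2,s_1]$. This gives H2. The new problem is therefore tangent to $(P)$.

We record one property of $\Sigma$. Say that $z$ has *margin* $\kappa$ at $t$ if
$$\nabla\bar b\,z=0,\qquad\bar g_i+\nabla\bar g_iz\le-\kappa\,\omega(|z|)\quad\text{for all }i.$$
If $t\in O$, $\nu\ge1$ and $z$ has margin $1$, then
$$\Sigma(z)\text{ has margin }1/4,\qquad|\Sigma(z)|\le2s+3\nu\vartheta|x|.\tag{14}$$
Indeed, put $z^0=(x,u-\Pi u)$. The equality $\nabla\bar b\,z=0$ gives $K|z^0|\le\vartheta|x|/2\le R/(2\nu)$. Together with $\theta|\Pi u|\le2R$, this gives the bound on $|\Sigma|$.

The margin is clear if $\theta=1$. If $\theta<1$, then $\rho:=\theta|\Pi u|\ge R$, $|z|\ge s$ and $|\Sigma|\le\min\{|z|,2\rho\}$. Since $\Sigma=\theta z+(1-\theta)z^0$ and $\bar g\le0$, (13) and the convexity of $\omega$ give
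$$\bar g_i+\nabla\bar g_i\Sigma\le-\theta\,\omega(|z|)+\frac{\rho}{2\nu}\le-\frac\rho2\,\frac{\omega(|z|)}{|z|}\le-\frac14\,\omega(|\Sigma|).$$

**Step 6:** *The state vanishes on $Z$.* Let $z$ be any process of the new problem with $u\in L^\infty$.

For almost every $t$ with $\varrho(t)>0$ there is a point $z^*(t)=(x(t),u^*)$ of margin $1$ with $|u^*|\le\|u\|_\infty$. Off $T$, take $z^*=z(t)$. At a typical $t\in T$, take a limit point of $z(\tau_i)$, where $\tau_i\notin T$ and $\mathsf d(\tau_i)\to\mathsf d(t)$.

Suppose that $\varrho$ is essentially bounded away from zero near $t$. At almost every nearby time,
$$\alpha\cdot x\le|\beta|\,\|u\|_\infty+|r\cdot\bar g|-|r|\,\omega(|x|),\qquad\varrho|q|\le|\beta|+K|r|.$$
The second inequality bounds $|r|$ from below when $|y|=1$ and $\beta$ is small. Passing to the limit in the definition of $\Gamma$ gives
$$\gamma\cdot x(t)\le-\kappa\,\omega(|x(t)|)\quad\text{for all }\gamma\in\Gamma(t),\tag{15}$$
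where $\kappa>0$ depends only on $K$ and the lower bound for $\varrho$. If $x(t)\ne0$, it is therefore inward, and $t\notin Z$.

To treat the other times, we show that
$$|x(t)|\le2s_j\quad\text{if }t\text{ is typical and }\varrho(t)<1/j.\tag{16}$$
Suppose that $|x(t)|>2s_j$, and take $\tau_i\in T_\pm$ with $\mathsf d(\tau_i)\to\mathsf d(t)$. For large $i$ we have $\varsigma=\pm1$ at $(\tau_i,z(\tau_i))$. Multiplying $\tilde b=0$ by $q_0$ and using (13), we get at $\tau_i$
$$\pm q_0\cdot\nabla_x\bar b\,x\le\varrho|u|-\omega(|z|)\le-(1/j-\varrho)|x|.$$
In the limit, both $q_0\cdot\nabla_x\bar b\,x$ and its opposite are negative at $t$. This proves (16).

By continuity, $x$ vanishes wherever the essential lower limit of $\varrho$ is zero. Hence $x=0$ on all of $Z$, and $\dot x=0$ a.e. on $Z$.

We next check that $\tilde L\ge0$ a.e. on $Z$. If $\varrho=0$, then $q_0\cdot\tilde b=0$ gives $u=0$. If $\varrho>0$, $t\in T$ and $|u|\ge s$, then $\tilde L=0$. In the remaining cases $z$ has margin $1$ and $Bu=\sigma\omega(|u|)$, so (i) gives
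$$\lambda\,c_u\cdot u\ge(|p|+|r|)\,\omega(|u|).$$
Since $\varrho>0$, we have $(\lambda,p,r)\ne0$. Thus $c_u\cdot u\ge0$ if $\lambda>0$, and $u=0$ otherwise.

**Step 7:** *The cost on $O$.* For almost every $t\in O$ there are a point $z'=(x,v)$ of margin $1/4$, a vector $w$ and a number $\Omega$ such that
$$\dot x=Ax+B(v-w)-\sigma\Omega,\qquad\tilde L=c\cdot z'-c_u\cdot w+\Omega,$$
$$\Omega\ge\omega(|z'|),\qquad K|w|\le a\Omega/2,\tag{17}$$
$$|z'|+|w|+\Omega\le C\nu\Lambda(|x|+s_\nu)\quad\text{if }\nu\ge1,\tag{18}$$
where $C$ depends only on $K$.

Off $T$, take $z'=\Sigma(z)$, $w=0$ and $\Omega=\omega(|z'|)$. On $T$, write $\Sigma(z^*)=(x,v^*)$, keep $\Omega$ from Step 5, and take
$$z'=\chi_sz+(1-\chi_s)\Sigma(z^*),\qquad w=(1-\chi_s)v^*.$$
When $\chi_s>0$, the point $z$ has margin $1$ and $|z|<s$. Also $|\Sigma(z^*)|\le5\nu\vartheta(s^2+|x|^2)^{1/2}$ by (14). The assertions now follow from (13), (14) and the convexity of $\omega$.

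On $Y_j$ we have $\nu\ge j$, so $|\dot x|\le CK\nu\Lambda(|x|+s_j)$. Gronwall's inequality, started from the end of the gap that lies in $Z$, now applies by (12). Together with (16) it gives
$$|x|\le C's_j\quad\text{at each endpoint of }J_j\text{ other than }0\text{ and }1,\tag{19}$$
with $C'$ depending only on $K$ and $\int_O\nu\Lambda$.

Fix $j$, and use the approximate multiplier on $J_j=[t_0,t_1]$. Integration by parts gives
$$\int_{J_j}\tilde L\,dt=p(t_1)\cdot x(t_1)-p(t_0-)\cdot x(t_0)+\int_{J_j}\mathcal L\,dt-\int_{J_j}\gamma\cdot x\,d\mu,\tag{20}$$
where
$$\begin{aligned}\mathcal L&=\tilde L-p\cdot\dot x-(c_x-A^Tp+\alpha+e_x)\cdot x\\
&=-(\alpha,\beta)\cdot z'-e\cdot z'-(c_u-B^Tp)\cdot w+(1+\sigma\cdot p)\,\Omega.\end{aligned}$$
The margin and complementarity give $-(\alpha,\beta)\cdot z'\ge|r|\,\omega(|z'|)/4$. Put $N=1+|p|+|r|$. Off $D_j$, relations (11), (13) and (17) yield
$$\mathcal L\ge\frac a4(1+|p|)\Omega+\frac a4N\omega(|z'|)-\delta_jN|z'|\ge\frac a4(1+|p|)\Omega+\frac a{8j}N|z'|-Ns_j .$$
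On $D_j$ we have $\nu\ge j$, and (18) yields
$$\mathcal L\ge\frac{|r|\,|z'|}{8j}-Ns_j-C(K+\mathsf k)\,\nu\Lambda\,(1+|p|)(|x|+s_j).$$
Finally, (15) and (13) give
$$-\gamma\cdot x\ge\frac{\kappa}{Kj}\,|\gamma|\,(|x|-s_j)\qquad\mu\text{-a.e.}$$

Define $W=(1+|p|)|x|$ and
$$\mathcal G=\int_{J_j}\big[(1+|p|)(|x|+|\dot x|)+|r||x|\big]\,dt+\int_{J_j}|\gamma||x|\,d\mu,\qquad\mathcal E=\int_{D_j}(1+\mathsf k)\,\nu\,W\,dt .$$
We have $|\dot x|\le K|z'|+2\Omega$, and on $D_j$ the right side is bounded by (18). The three estimates therefore combine to give
$$\int\mathcal L\,dt-\int\gamma\cdot x\,d\mu\ge\mathcal G/C_j-C_j\mathcal E-M_js_j.\tag{21}$$
Here $C_j$ depends only on the quantities listed in Step 4. The constant $M_j$ depends also on the approximate multiplier and on $\nu$. Neither depends on the process or on the scales $s_i$.

It remains to absorb $\mathcal E$. The equations and $\varrho|q|\le|\beta|+K|r|$ show that $|dp|$ is at most $|\gamma|\,d\mu$ plus a multiple of $\big((1+\mathsf k)(1+|p|)+|r|\big)dt$, with a factor of the same kind as $C_j$. The supremum of $W$ is at most its mean plus its variation. That variation is at most
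$$\int|x|\,|dp|+\int(1+|p|)\,|\dot x|\,dt .$$
After enlarging $C_j$, still independently of the approximate multiplier, we obtain
$$\sup W\le C_j(\mathcal G+\mathcal E).$$
By (12), $\mathcal E\le\sup W/(2C_j^3)$. Hence $\sup W\le2C_j\mathcal G$ and $C_j\mathcal E\le\mathcal G/C_j$. The right side of (21) is thus at least $-M_js_j$.

Add $l_0\cdot x(0)$ to (20) if $t_0=0$, and add $l_1\cdot x(1)$ if $t_1=1$. By (3), the resulting boundary terms at $0$ and $1$ are nonnegative. By (19), the other boundary terms are at least $-M_js_j$, after enlarging $M_j$.

Now let $j\to\infty$ along the intervals in one component of $O$. The cost on that component, including any endpoint terms belonging to it, is nonnegative. An endpoint in $Z$ contributes zero. Summing over the components and using Step 6, we conclude that every process with bounded control has nonnegative cost.

Adding $\omega(|z|)$ to $\tilde L$ preserves tangency and makes the zero process the unique minimizer among these processes. This proves (b). ∎
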